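# Distributed Observers for Linear Time-Varying Systems with Scalar Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed state estimation for a linear time-varying plant with bounded, possibly singular, matrices, over an arbitrary sequence of directed graphs. We identify the best exponential rate that the nodes can guarantee robustly against disturbances when memory and communication are unlimited. Every slower rate is attained by a linear, single-time-scale observer in which each node keeps one estimate of the state and broadcasts at most one real number per step. Its gains are time-varying and are computed from the past and present matrices and graphs. For time-invariant data, the resulting necessary and sufficient condition is the source-component condition of Mitra and Sundaram. We also give a randomized version in which a node knows only the current system matrix and its own sensor. For a plant of order $n$ it broadcasts $n+1$ numbers, and its disturbance gain has bounded moments of every order. For noise-free, stationary ergodic, log-integrable models, this version brings each node arbitrarily close to its own optimal almost-sure rate.

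## 1 Introduction

Plants monitored by sensor networks often change over time, for example because they switch between modes or are linearized along a trajectory. The sensors and the links may change as well. We therefore consider the system

$$x[k+1]=A_kx[k]+w[k],\qquad x[k]\in\mathbb R^n,\quad k\ge 0, \tag{1}$$

observed by $N$ nodes, of which the $i$-th measures

$$y_i[k]=C_{i,k}x[k]+v_i[k]. \tag{2}$$

Here $w$ and $v_i$ are unknown disturbances. At time $k$ the nodes communicate over a directed graph $\mathcal G_k$, and each must estimate all of $x[k]$.

For constant matrices and a constant graph, Mitra and Sundaram [1, Theorems 1 and 2] solved this problem whenever the plant is detectable from every source component of the graph. Each of their nodes keeps an $n$-dimensional estimate and transmits it once per step. Our **objective** is to extend this theorem to every bounded time-varying plant and every graph sequence for which robust exponential estimation is possible. At the same time, we reduce the message to one real number and come arbitrarily close to the optimal rate.

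Section 2 states the problem and reviews earlier work. Section 3 introduces the detectability condition, and Section 4 explains the idea on examples. The main theorem is proved in Section 5. Section 6 removes the centralized design phase, Section 7 treats random models, and Section 8 concludes.

## 2 System Model

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\preceq$ for the semidefinite order, and $\|x\|_M=(x^\top Mx)^{1/2}$. Logarithms are natural. The transition matrix is $\Phi(t,s)=A_{t-1}\cdots A_s$, with $\Phi(s,s)=I$.

The graph $\mathcal G_k=(\mathcal V,\mathcal E_k)$ has node set $\{1,\dots,N\}$ and no self-loops. An edge $(j,i)$ means that $i$ hears $j$, and $\mathcal N_{i,k}=\{j:(j,i)\in\mathcal E_k\}$. A source component is a strongly connected component that no edge enters.

The *model* is the sequence $(A_k,C_{1,k},\dots,C_{N,k},\mathcal G_k)_{k\ge0}$. It is *bounded* if its matrices are uniformly bounded.

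### 2.2 Problem Formulation

Let $\mathcal I_i(s,k)$ be the set of pairs $(j,t)$, $s\le t<k$, for which there are nodes $j=j_t,j_{t+1},\dots,j_k=i$ such that each $j_{\tau+1}$ is reachable from $j_\tau$ in $\mathcal G_\tau$. Paths of length zero are allowed. These pairs index the measurements that could reach node $i$ by time $k$ if arbitrarily many rounds of communication took place in each step.

**Definition 1.** An *estimator* gives each $\hat x_i[k]$ as a function of $\{y_j[t]:(j,t)\in\mathcal I_i(0,k)\}$. The functions are arbitrary and may depend on the whole model, including its future. The estimator *attains the rate* $\rho>0$ if there is $c>0$ such that

$$|\hat x_i[k]-x[k]|\le c\Big(\rho^k|x[0]|+\sum_{t<k}\rho^{k-1-t}\big(|w[t]|+\max_j|v_j[t]|\big)\Big) \tag{3}$$

for all $i$, all $k$, all initial states and all disturbances.

This class includes nonlinear schemes, augmented observers and two-time-scale schemes.

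**Problem 1.** Determine the infimum of the attainable rates. Approach it with a linear observer that keeps an $n$-dimensional estimate at each node and communicates at most once per step.

### 2.3 Related Work

For time-invariant plants, [2, 3] construct augmented observers and [1] removes the augmentation. Later work lowers the order in continuous time [4], distributes the design [5], and treats time-varying graphs [6]. The recent designs [7, 8, 9] also concern time-invariant plants.

The closest work for time-varying plants builds on covariance intersection [10] and the consensus filter of Battistelli and Chisci [11]. Stability has been proved under collective observability [12], over switching graphs [13], and under collective uniform detectability on a given topology [14]. Rego [15] gives a related design based on Gramians. These schemes transmit full vectors, together with $n\times n$ matrices when the gains are computed online. To our knowledge, their analyses require $A_k$ to be nonsingular, either always or on recurring intervals, and none characterizes the optimal rate.

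Fusion of projected estimates, with directions chosen by a generalized eigenvalue problem, is studied in [16]. Random scalar projections are used for distributed optimization in [17]. Scalar broadcasts over a Gaussian network are treated in [18], for a time-invariant plant, with nonlinear codes that use the whole history.

Our update is a covariance intersection step applied to projected estimates, and we do not claim that operation as new. The new parts are the stability analysis and the rules for choosing the projections. The analysis adapts the counting of innovative packets in algebraic gossip [19], with dimension replaced by a log-determinant potential of the kind used in least squares theory [20].

### 2.4 Summary of Contributions

1. For every bounded model we identify the optimal rate $\rho^*$. Every $\rho>\rho^*$ is attained without state augmentation, with at most one real number broadcast per node and step (Theorem 1). No invertibility or connectivity is assumed. Communication can even be confined to an arbitrarily small fraction of the steps.
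2. With random directions and messages of $n+1$ numbers, each node computes its gains from $A_k$, its own sensor matrix and the messages it receives. The same rates hold, with a random disturbance gain whose moments are bounded (Theorem 2).
3. For noise-free, stationary ergodic, log-integrable models, each node approaches its own optimal almost-sure rate, even if other nodes cannot track the state (Theorem 3).

Unlike those of [1], our gains vary with time even when the model is constant. Section 4 shows that scalar messages can force this.

## 3 Preliminaries

The part of a free trajectory that could be visible to node $i$ is measured by the seminorm

$$o_i(s,k;x)=\max\{|C_{j,t}\Phi(t,s)x|:(j,t)\in\mathcal I_i(s,k)\}.$$

We use the inequality

$$|\Phi(s+T,s)x|\le\theta^T|x|+b\,o_i(s,s+T;x)\qquad\text{for all }x\in\mathbb R^n. \tag{4}$$

**Definition 2.** The *detectability index* $\rho^*$ is the infimum of those $\theta>0$ for which there are an integer $T\ge1$ and a constant $b\ge0$ such that (4) holds for all $i$ and all $s\ge0$.

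**Condition 1.** The model satisfies $\rho^*<1$.

For one node, this is a form of the uniform detectability of Anderson and Moore [21]. We also define

$$\Theta_i(s,k)=\max\{|\Phi(k,s)x|:\ |x|\le1,\ o_i(s,k;x)=0\}.$$

**Remark 1.** Fix $i,s,T$. If $\Theta_i(s,s+T)\le\theta^T$, then (4) holds with some finite $b$. To see this, split $x$ into its components in the null space of the seminorm and in the orthogonal complement, where the seminorm is a norm. Definition 2 requires in addition that $b$ be independent of $s$.

The next result is proved in Appendix A.

**Proposition 1.**

(a) For a constant model, $\rho^*$ is the largest modulus of an eigenvalue that is unobservable from some source component, or $0$ if there is none. Thus Condition 1 reduces to Condition 1 of [1].

(b) Suppose the model is bounded and, for some $B$, the union of any $B$ consecutive graphs is strongly connected. Then $\rho^*$ equals the index of a single node that holds all the measurements.

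## 4 Illustrative Examples

**A plant to which the decomposition of [1] does not extend.** Place $N=n$ nodes on a directed ring. Let $A_k$ be any matrices with $|A_k|\le2$, singular or not, and let $C_{1,k},\dots,C_{n,k}$ be the rows of any orthogonal matrix. Then (4) holds with $T=1$, $b=2\sqrt n$ and every $\theta>0$. Hence $\rho^*=0$.

Now take $n=2$, $A_k=2I$, $C_{1,k}=[\cos\sqrt k,\ \sin\sqrt k]$ and $C_{2,k}=[-\sin\sqrt k,\ \cos\sqrt k]$. Each sensor has a trivial unobservable subspace, so a decomposition like that of [1] assigns the entire state to the first node. However, the sensors turn more and more slowly. Taking $x\perp C_{i,s}^\top$ and letting $s\to\infty$ shows that either sensor alone violates (4) for all $T$, $b$ and $\theta<2$. By Theorem 1(a) below, neither node can estimate the state robustly on its own.

**Why the transmitted direction must change.** Let $A=2I_n$ with $n\ge2$, let $C_1=I$ and $C_2=0$, and let $(1,2)$ be the only edge. Suppose node 1 has the exact state and sends $h^\top x[k]$ for a fixed $h$. Then node 2 cannot distinguish between initial states orthogonal to $h$. Cycling through the coordinates works on this graph, but fails if the link is present only at every $n$-th step. We will therefore choose the direction either according to the uncertainty of the receivers or at random.

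The idea of the proof is as follows. A very informative message greatly reduces the volume of an uncertainty ellipsoid. These volumes grow at a bounded rate, so such messages are rare. During a window without them, each receiver already knows, up to a constant factor, what its neighbors know. Unlimited communication would then add little.

## 5 Estimation Scheme with Scalar Messages

### 5.1 Observer Design

Fix $\rho>0$ and $\varepsilon\in(0,\tfrac12]$, and put $F_k=A_k/\rho$. With node $i$ we associate gain matrices $P_{i,k}\succeq I$, starting from $P_{i,0}=I$. Write $\Omega_{i,k}=P_{i,k}^{-1}$.

At time $k$, node $j$ broadcasts the number $h_{j,k}^\top\hat x_j[k]$, where

$$h_{j,k}=P_{j,k}^{-1/2}g_{j,k}.$$

The vector $g_{j,k}$ is either a unit vector or zero, and in the latter case the node is silent. Node $i$ receives $m_{ij}[k]=h_{j,k}^\top\hat x_j[k]+\nu_{ij}[k]$, where $\nu_{ij}$ represents link noise or rounding.

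Let $\pi_{i,k}=\varepsilon/\max(1,|\mathcal N_{i,k}|)$. Omitting the index $k$ on the right-hand sides, the update is

$$S_{i,k}=(1-\varepsilon)\Omega_i+C_i^\top C_i+\pi_i\sum_{j\in\mathcal N_i}h_jh_j^\top,\qquad P_{i,k+1}=FS_i^{-1}F^\top+I, \tag{5}$$

$$\boxed{\ \hat x_i[k+1]=A\hat x_i+AS_i^{-1}\Big(C_i^\top(y_i-C_i\hat x_i)+\pi_i\sum_{j\in\mathcal N_i}h_j\big(m_{ij}-h_j^\top\hat x_i\big)\Big).\ } \tag{6}$$

It remains to choose $g_j$. Let $\mu_{ji}$ be the largest eigenvalue of $P_j^{-1/2}P_iP_j^{-1/2}$, with unit eigenvector $u_{ji}$. Then

$$\Omega_j\preceq\mu_{ji}\Omega_i,\qquad h_j^\top P_ih_j\ge\mu_{ji}\,(u_{ji}^\top g_j)^2. \tag{7}$$

**Rule 1.** Fix a threshold $\Gamma\ge N^2$. If $\mu_{ji}\le\Gamma$ for every current out-neighbor $i$ of $j$, set $g_j=0$. Otherwise choose signs $s_i=\pm1$ that maximize the norm of $z=\sum_is_iu_{ji}$, where the sum runs over the out-neighbors, and set $g_j=z/|z|$.

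The choice of signs is due to Bang [22]. Maximality gives $|z-2s_iu_{ji}|\le|z|$, that is, $s_iu_{ji}^\top z\ge1$. Since $|z|\le N$, a transmitting node satisfies

$$h_j^\top P_ih_j\ge\mu_{ji}/N^2\qquad\text{for every out-neighbor }i. \tag{8}$$

Neither $P_i$ nor $h_j$ depends on the measurements. Hence (6) is a linear observer of order $n$ at each node.

### 5.2 Error Dynamics at the $i$-th Node

Put $e_i=\hat x_i-x$, $p_{i,k}=|P_{i,k}|$ and $p_k=\max_ip_{i,k}$. Lemmas 1–4 hold for every choice of the vectors $g_{j,k}$.

**Lemma 1.** Let $d[t]=|w[t]|+\rho\max_j|v_j[t]|+\rho\max_{j,l}|\nu_{jl}[t]|$. For all $k\ge s\ge0$,

$$|e_i[k]|\le\sqrt{p_{i,k}}\,\Big(\rho^{k-s}\max_j|e_j[s]|+\sum_{t=s}^{k-1}\rho^{k-1-t}d[t]\Big). \tag{9}$$

*Proof.* Let $V[k]=\max_j\|e_j[k]\|_{\Omega_{j,k}}$. By (6), $e_i[k+1]=Af-w$, where

$$S_if=(1-\varepsilon)\Omega_ie_i+C_i^\top v_i+\pi_i\sum_{j\in\mathcal N_i}h_j(h_j^\top e_j+\nu_{ij}).$$

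Stack $\sqrt{1-\varepsilon}\,\Omega_i^{1/2}$, $C_i$ and the rows $\sqrt{\pi_i}\,h_j^\top$ into a matrix $H$. Stack $\sqrt{1-\varepsilon}\,\Omega_i^{1/2}e_i$, $v_i$ and the numbers $\sqrt{\pi_i}(h_j^\top e_j+\nu_{ij})$ into a vector $r$. The equation reads $H^\top Hf=H^\top r$, so $Hf$ is an orthogonal projection of $r$. Since $|h_j^\top e_j|\le V[k]$ and $\pi_i|\mathcal N_i|\le\varepsilon$,

$$\|f\|_{S_i}=|Hf|\le|r|\le V[k]+|v_i|+\max_j|\nu_{ij}|.$$

By (5), $|\Omega_{i,k+1}^{1/2}AS_i^{-1/2}|\le\rho$ and $\Omega_{i,k+1}\preceq I$. Therefore $V[k+1]\le\rho V[k]+d[k]$. Iterate this inequality, and use $V[s]\le\max_j|e_j[s]|$ and $|e_i[k]|\le\sqrt{p_{i,k}}\,V[k]$. ∎

### 5.3 Growth of the Gain Matrices

By Lemma 1 it is enough to bound $p_k$. Define

$$a_k=1+2|F_k|^2+\max_i|C_{i,k}|^2,\qquad Q_k=\frac1N\sum_iP_{i,k},\qquad D_k=\log\det Q_k+\sum_i\log\det P_{i,k}.$$

From (5) and $S_{i,k}^{-1}\preceq2P_{i,k}$ we obtain

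$$p_{i,k+1}\le a_kp_{i,k},\qquad Q_{k+1}\preceq2F_kQ_kF_k^\top+I,\qquad 0=D_0\le D_k\le n(N+1)\log p_k. \tag{10}$$

Let $\kappa_k$ be the least $\kappa\ge1$ such that, at time $k$, for all nodes $i$ and all edges $(j,i)$,

$$C_i^\top C_i\preceq\kappa\Omega_i,\qquad h_jh_j^\top\preceq\kappa\Omega_i,\qquad I\preceq\kappa\,(Q^{-1}+2F^\top F). \tag{11}$$

Thus $\kappa_k$ is large when a measurement or a message is very informative, or when the plant nearly annihilates a very uncertain direction. The third inequality will take the place of invertibility of $A_k$.

**Lemma 2.** With $L_k=n(N+1)\log(2a_k)+\log(N/\varepsilon)$,

$$D_{k+1}\le D_k+L_k-\log\kappa_k.$$

In particular, $\sum_{t<k}\log\kappa_t\le\sum_{t<k}L_t$.

*Proof.* Put $J_i=S_i-(1-\varepsilon)\Omega_i$ and $\chi_i=1+|P_i^{1/2}J_iP_i^{1/2}|$. Since $S_i\succeq\frac12(\Omega_i+J_i)$, we have $\det S_i\ge2^{-n}\chi_i/\det P_i$. Since $\Omega_i\preceq I$ and $|h_j|\le1$, we have $S_i+F^\top F\preceq a_kI$. Sylvester's determinant identity gives

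$$\det P_{i,k+1}=\frac{\det(S_i+F^\top F)}{\det S_i}\le\frac{(2a_k)^n}{\chi_i}\det P_{i,k}.$$

Let $\chi_0=\max\{1,\,1/\lambda_{\min}(Q^{-1}+2F^\top F)\}$. All eigenvalues of $Q^{-1}+2F^\top F$ are at most $a_k$, and $a_k\ge1$. By (10) and the same identity,

$$\det Q_{k+1}\le\det Q_k\,\det(Q^{-1}+2F^\top F)\le\frac{a_k^n}{\chi_0}\det Q_k.$$

Finally, $J_i\preceq\chi_i\Omega_i$ and $\pi_i\ge\varepsilon/N$. As each $\chi_i\ge1$, this gives $\kappa_k\le(N/\varepsilon)\prod_{i=0}^N\chi_i$. Multiplying the determinant inequalities proves the first claim. The second follows from $D_k\ge D_0$. ∎

The quality of the transmitted directions is measured by

$$\zeta_k=\max\Big\{1,\ \max_{(j,i)\in\mathcal E_k}\frac{\mu_{ji}}{1+h_j^\top P_ih_j}\Big\}.$$

Call step $k$ *$K$-quiet* if $2\zeta_k\kappa_k\le K$. The second inequality in (11) says that $h_j^\top P_ih_j\le\kappa_k$, so $\mu_{ji}\le2\zeta_k\kappa_k$ on every edge. At a $K$-quiet step, therefore, (11) holds with $\kappa=K$, and (7) gives

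$$\Omega_{j,k}\preceq K\,\Omega_{i,k}\qquad\text{for all }(j,i)\in\mathcal E_k. \tag{12}$$

**Lemma 3.** Suppose (4) holds for a given node $i$ and starting time $s$. Suppose also that every step $t\in[s,s+T)$ is $K$-quiet and has $a_t\le a$. Then

$$\sqrt{p_{i,s+T}}\le\lambda^T\sqrt{p_{i,s}}+R,$$

where

$$\lambda=\frac{\theta}{\rho\sqrt{1-\varepsilon}},\qquad R=(1+b')(18NaK^N)^T,\qquad b'=b\max(1,\rho^{-T}).$$

*Proof.* For any node $l$, time $t$ and vector $u$, put $r=\Omega_{l,t+1}u$ and $z=S_{l,t}^{-1}F_t^\top r$. By (5),

$$u=F_tz+r,\qquad(1-\varepsilon)\|z\|_{\Omega_{l,t}}^2+|r|^2\le\|z\|_{S_{l,t}}^2+|r|^2=\|u\|_{\Omega_{l,t+1}}^2. \tag{13}$$

**Step 1: A backward trajectory at node $i$.** Choose $x_{s+T}$ with $\|x_{s+T}\|_{\Omega_{i,s+T}}=1$ and $|x_{s+T}|^2=p_{i,s+T}$. Apply (13) repeatedly with $l=i$ to obtain $x_{t+1}=F_tx_t+r_t$ for $s\le t<s+T$. With $\omega=(1-\varepsilon)^{-T/2}\le2^{T/2}$,

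$$\|x_t\|_{\Omega_{i,t}}\le\omega,\qquad|r_t|\le\omega,\qquad|x_s|\le\omega\sqrt{p_{i,s}}. \tag{14}$$

**Step 2: This trajectory has bounded outputs at every node that can reach $i$.** Let $\mathcal V_{s+T}=\{i\}$, and let $\mathcal V_t=\{j:(j,t)\in\mathcal I_i(s,s+T)\}$ for $s\le t<s+T$. Put

$$\beta_t=\omega+\max_{j\in\mathcal V_t}\|x_t\|_{\Omega_{j,t}}.$$

Then $\beta_{s+T}=\omega+1\le3^T$.

Fix $t<s+T$ and $j\in\mathcal V_t$. Some $l\in\mathcal V_{t+1}$ is reachable from $j$ in $\mathcal G_t$. Apply (13) at node $l$ to write $x_{t+1}=F_tz+r$, with

$$\|z\|_{\Omega_{l,t}}\le\sqrt2\,(\beta_{t+1}-\omega),\qquad|r|\le\beta_{t+1}-\omega.$$

Since $F_t$ may be singular, we must show that $\Delta=x_t-z$ is bounded. We have $F_t\Delta=r-r_t$, so $|F_t\Delta|\le\beta_{t+1}$. Also $Q_t^{-1}\preceq N\Omega_{i,t}$ and $Q_t^{-1}\preceq N\Omega_{l,t}$, so

$$\|\Delta\|_{Q_t^{-1}}\le\sqrt N\big(\|x_t\|_{\Omega_{i,t}}+\|z\|_{\Omega_{l,t}}\big)\le\sqrt{2N}\,\beta_{t+1}.$$

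The third inequality in (11) now gives $|\Delta|^2\le K(2N+2)\beta_{t+1}^2\le4NK\beta_{t+1}^2$. Because $\Omega_{l,t}\preceq I$,

$$\|x_t\|_{\Omega_{l,t}}\le\|z\|_{\Omega_{l,t}}+|\Delta|\le4\sqrt{NK}\,\beta_{t+1}.$$

Applying (12) along a path from $j$ to $l$ gives $\Omega_{j,t}\preceq K^{N-1}\Omega_{l,t}$. Since $\omega\le\beta_{t+1}$, it follows that $\beta_t\le5\sqrt N K^{N/2}\beta_{t+1}$. The first inequality in (11) then yields

$$|C_{j,t}x_t|\le\sqrt K\,\beta_t\le(15NK^N)^T\qquad\text{for all }(j,t)\in\mathcal I_i(s,s+T). \tag{15}$$

**Step 3: Detectability.** Let $\tilde x_t=\rho^{s-t}\Phi(t,s)x_s$, so that $\tilde x_{t+1}=F_t\tilde x_t$. Both $|F_t|$ and $|C_{j,t}|$ are at most $\sqrt a$. By (14),

$$|x_t-\tilde x_t|\le Ta^{(T-1)/2}\omega\le(3a)^T/\sqrt a.$$

Dividing (4), with $x=x_s$, by $\rho^T$ gives

$$|\tilde x_{s+T}|\le(\theta/\rho)^T|x_s|+b'\max_{(j,t)\in\mathcal I_i(s,s+T)}|C_{j,t}\tilde x_t|.$$

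Combining these two bounds with (14) and (15), we obtain

$$|x_{s+T}|\le\lambda^T\sqrt{p_{i,s}}+b'\big((15NK^N)^T+(3a)^T\big)+(3a)^T\le\lambda^T\sqrt{p_{i,s}}+R.\qquad∎$$

Quiet windows reduce a large $p_k$, and the other windows reduce $D_k$. The next lemma combines the two effects.

**Lemma 4.** Let the model be bounded, put $a=\sup_ka_k$, and suppose $\rho\sqrt{1-\varepsilon}>\rho^*$. Choose $\theta,T,b$ as in Definition 2 with $\lambda<1$, and put $\sigma=-T\log\lambda>0$. For every $\delta>0$ there is a constant $\bar W\ge0$, independent of the vectors $g_{j,k}$, such that $W_k=\log p_k+\delta D_k$ satisfies

$$W_{s+T}\le\max(W_s,\bar W)-\sigma+\delta X_s,\qquad X_s=\sum_{t=s}^{s+T-1}\big(L_t+\log(2\zeta_t)\big), \tag{16}$$

for all $s\ge0$.

*Proof.* Define $K$ by $\delta\log K=T\log a+\sigma$, and take $R$ from Lemma 3. Put

$$\bar p=\Big(\frac{R}{e^{-\sigma/2}-e^{-\sigma}}\Big)^2\ge1,\qquad\bar W=\big(1+\delta n(N+1)\big)\log\bar p.$$

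Suppose some step $t$ of the window is not $K$-quiet. Then $\log\kappa_t>\log K-\log(2\zeta_t)$, so Lemma 2 gives $D_{s+T}\le D_s+X_s-\log K$. By (10), $\log p_{s+T}\le\log p_s+T\log a$. Hence $W_{s+T}\le W_s-\sigma+\delta X_s$.

Suppose instead that every step is $K$-quiet. Lemma 3, applied to each node, gives

$$\sqrt{p_{s+T}}\le e^{-\sigma}\sqrt{p_s}+R\le e^{-\sigma/2}\sqrt{\max(p_s,\bar p)}.$$

Lemma 2 gives $D_{s+T}\le D_s+X_s$. If $p_s\ge\bar p$, then again $W_{s+T}\le W_s-\sigma+\delta X_s$. If $p_s<\bar p$, then $D_s\le n(N+1)\log\bar p$ by (10), and so $W_{s+T}\le\bar W-\sigma+\delta X_s$. ∎

### 5.4 Analysis of the Estimation Scheme

We can now prove the main result.

**Theorem 1.** Consider any bounded model.

(a) No estimator attains a rate $\rho<\rho^*$.

(b) Let $\rho>\rho^*$ and $\alpha\in(0,1]$. There are $\varepsilon$ and $\Gamma$ such that (5)–(6) with Rule 1 has bounded gains and $\sup_kp_k<\infty$. Thus (9) holds with a constant prefactor, for all initial estimates. With zero initial estimates and noiseless links, the observer attains the rate $\rho$. Each node broadcasts at most one real number per step, and for every $k$, messages are sent in at most $\alpha k$ of the first $k$ steps.

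In particular, some estimator attains a rate below $1$ if and only if Condition 1 holds, and in that case (6) does so.

*Proof.* (a) Let an estimator satisfy (3). Applied to the zero trajectory, (3) shows that zero data produce the estimate $0$.

Fix $i,s,T$ and $x$. If $s=0$, take $x[0]=x$. Otherwise take $x[0]=0$ and $w[s-1]=x$. Set $v_j[t]=-C_{j,t}\Phi(t,s)x$ for $(j,t)\in\mathcal I_i(s,s+T)$, and set all other disturbances to zero. All data available to node $i$ at time $s+T$ then vanish, so $\hat x_i[s+T]=0$. By (3),

$$|\Phi(s+T,s)x|\le c\rho^T|x|+c\Big(\sum_{m=0}^{T-1}\rho^m\Big)o_i(s,s+T;x).$$

Hence $\rho^*\le c^{1/T}\rho$ for every $T$, and so $\rho^*\le\rho$.

(b) Choose $\varepsilon$ with $\rho\sqrt{1-\varepsilon}>\rho^*$. Put $L=\sup_kL_k$ and $\Gamma=N^2e^{L/\alpha}$. Rule 1 and (8) give $\zeta_k\le\Gamma$.

Apply Lemma 4 with $\delta=\sigma/\big(T(L+\log(2\Gamma))\big)$. Then $\delta X_s\le\sigma$, so $W_{s+T}\le\max(W_s,\bar W)$. Since $W_0=0$, we get $W_{mT}\le\bar W$ for all $m$. By (10),

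$$\sup_kp_k\le a^Te^{\bar W}. \tag{17}$$

The gains are bounded because $S_i^{-1}\preceq2P_i$ and $|h_j|\le1$. Lemma 1 gives the error bound.

If some node transmits at step $t$, then $\mu_{ji}>\Gamma$ on one of its outgoing edges. By (8), $\kappa_t>\Gamma/N^2=e^{L/\alpha}$. Lemma 2 gives $\sum_{t<k}\log\kappa_t\le kL$, and every term is nonnegative. So there are at most $\alpha k$ such steps before time $k$. ∎

**Remark 2.** Fix $N,T,\theta,b,a,\rho,\varepsilon,\alpha$. Then $1/\delta=O(n)$ and $\delta n=O(1)$, so the bound (17) is $e^{O(n)}$. Exponential dependence on $n$ cannot be avoided by linear schemes with one scalar message per step. In the second example of Section 4, the first $n-1$ messages are linear functions of $x[0]$, so they all vanish for some unit vector $x[0]$. The error of node 2 at time $n-1$ is then $2^{n-1}$.

### 5.5 Summary of the Estimation Scheme

**Design phase.** Run (5) with Rule 1. The gains at time $k$ depend on the fixed parameters $\rho,\varepsilon,\Gamma$ and on the model up to time $k$. As in the general scheme of [1], this computation is centralized. It can be done offline if the model is known in advance.

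**Estimation phase.** Each node with $g_{j,k}\ne0$ broadcasts $h_{j,k}^\top\hat x_j[k]$, and every node applies (6).

## 6 Estimation Scheme with a Fully Distributed Design

Rule 1 uses the gain matrices of the receivers. A random direction makes this knowledge unnecessary.

**Rule 2.** Each $g_{j,k}$ is drawn uniformly from the unit sphere, independently of the other draws and of the model. Node $j$ broadcasts the $n+1$ numbers $(h_{j,k},\,h_{j,k}^\top\hat x_j[k])$.

Node $i$ now stores $P_{i,k}$ alongside its estimate and runs (5)–(6) itself. It needs $\rho$, $\varepsilon$, $A_k$, $C_{i,k}$ and the messages it has just received. It needs no node labels and no knowledge of $N$, the graphs or the other sensors.

**Theorem 2.** Let the model be bounded and let $\rho\sqrt{1-\varepsilon}>\rho^*$. Under Rule 2, the bound (9) holds for every realization, and

$$\sup_k\mathbb E\,p_k^{\,q}<\infty\qquad\text{for every }q>0.$$

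*Proof.* The first claim is Lemma 1. By (7), $\zeta_k\le\max_{j,i}|u_{ji}^\top g_{j,k}|^{-2}$. Given the draws before time $k$, the vectors $u_{ji}$ are fixed. Each $u_{ji}^\top g_{j,k}$ is then distributed as the first coordinate $U$ of a uniform unit vector. Therefore

$$\mathbb E\big[\zeta_k^{1/4}\mid\text{earlier draws}\big]\le\gamma:=N^2\,\mathbb E|U|^{-1/2}<\infty. \tag{18}$$

The expectation is finite because $|U|=1$ when $n=1$, and $U$ has a bounded density near zero when $n\ge2$.

Put $L=\sup_kL_k$, and choose $\delta>0$ with

$$4q\delta\le1,\qquad\delta T(L+\log2+4\log\gamma)\le\sigma/2.$$

Iterating (16) from $W_0=0$ gives

$$W_{mT}\le\bar W+\max_{0\le l\le m}Y_l,\qquad Y_l=\sum_{r=m-l}^{m-1}(\delta X_{rT}-\sigma).$$

By Jensen's inequality and (18), the conditional expectation of $\zeta_k^{q\delta}$ is at most $\gamma^{4q\delta}$. Successive conditioning yields $\mathbb E\,e^{qY_l}\le e^{-q\sigma l/2}$. Hence

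$$\mathbb E\,p_{mT}^{\,q}\le\mathbb E\,e^{qW_{mT}}\le\frac{e^{q\bar W}}{1-e^{-q\sigma/2}}.$$

Between multiples of $T$, the quantity $p_k$ grows by a factor of at most $a^T$. ∎

## 7 Robustness to Random Communication Losses and Sensor Failures

Random outages can last arbitrarily long, so a uniform window $T$ need not exist. Rule 2 still applies, and the guarantee holds for each node separately.

**Assumption 1.** The model is a stationary ergodic process, with $\mathbb E\log^+|A_0|<\infty$ and $\mathbb E\log^+|C_{i,0}|<\infty$ for all $i$.

This includes independent, identically distributed link and sensor failures, and models driven by a stationary irreducible finite Markov chain.

**Theorem 3.** Let Assumption 1 hold, and let all disturbances and link noises be zero. For each node $i$ there is a constant $\rho_i\ge0$ such that $\Theta_i(0,k)^{1/k}\to\rho_i$ almost surely. Moreover, the following hold almost surely.

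(a) Every estimator satisfies

$$\liminf_{k\to\infty}\Big(\sup_{|x[0]|\le1}|e_i[k]|\Big)^{1/k}\ge\rho_i.$$

(b) For any fixed $\rho>0$ and $\varepsilon\in(0,\frac12]$, the observer (5)–(6) with Rule 2 satisfies, at every node $i$,

$$\limsup_{k\to\infty}\Big(\sup_{\max_j|e_j[0]|\le1}|e_i[k]|\Big)^{1/k}\le\max\Big(\rho,\ \frac{\rho_i}{\sqrt{1-\varepsilon}}\Big).$$

Appendix B contains the proof. One choice of small $\rho$ and $\varepsilon$ thus brings all nodes close to their own optimal rates, without knowledge of the numbers $\rho_i$.

## 8 Conclusions and Future Work

We extended the distributed observer theorem of [1] to bounded time-varying plants on arbitrary graph sequences, under a necessary and sufficient condition. For such models, an $n$-dimensional linear observer with scalar messages approaches the best robust rate of any estimator. With messages of $n+1$ numbers and a random disturbance gain, its design becomes local.

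The restriction on messages does affect the disturbance gain. Remark 2 determines its worst-case dependence on $n$ up to a constant in the exponent, but we have not optimized the dependence on $N$ and $T$. The exact trade-off between this gain and the message size remains open, as does the extension to nonlinear plants.

## Appendix A: Proof of Proposition 1

(a) Let $\mathcal U_i$ be the unobservable subspace for the sensors of all nodes that can reach $i$, including $i$ itself. Let $A_{(i)}$ be the restriction of $A$ to $\mathcal U_i$.

The seminorm $o_i(s,s+T;\cdot)$ vanishes on $\mathcal U_i$. So (4) forces the spectral radius of $A_{(i)}$ to be at most $\theta$. Conversely, for $T\ge n$ the null space of the seminorm is exactly $\mathcal U_i$. Remark 1 and time invariance then give $\rho^*\le\max_i|(A_{(i)})^T|^{1/T}$. Letting $T\to\infty$ shows that $\rho^*$ is the largest spectral radius among the $A_{(i)}$.

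The set of nodes that can reach $i$ contains a source component, and equals that component when $i$ belongs to it. The maximum is therefore attained on a source component.

(b) Let $\rho_c$ be the index of a single node holding all the measurements. Additional measurements only enlarge the seminorm, so $\rho_c\le\rho^*$.

Suppose the centralized version of (4) holds with $\theta$ and $T$. By iteration it holds with $\theta$ and $mT$ for each $m\ge1$, after changing $b$. In every $B$ steps, a given measurement reaches at least one new node, until it has reached them all. Hence $\mathcal I_i(s,s+mT+NB)$ contains every pair $(j,t)$ with $s\le t<s+mT$. With $\bar a=\max(1,\sup_k|A_k|)$, it follows that

$$\rho^*\le\big(\theta^{mT}\bar a^{NB}\big)^{1/(mT+NB)}.$$

Letting $m\to\infty$ gives $\rho^*\le\theta$, and so $\rho^*\le\rho_c$. ∎

## Appendix B: Proof of Theorem 3

We use Kingman's theorem [23] in the following form. Suppose $f_{k+l}\le f_k+f_l\circ\tau^k$ for an ergodic measure-preserving map $\tau$, and $\mathbb Ef_1^+<\infty$. Then $f_k/k$ converges almost surely to a constant in $[-\infty,\infty)$.

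For $s<t<k$ we have $\mathcal I_i(s,t)\cup\mathcal I_i(t,k)\subseteq\mathcal I_i(s,k)$. Hence $\Theta_i(s,k)\le\Theta_i(t,k)\Theta_i(s,t)$. Kingman's theorem, applied to $\log\Theta_i(0,k)$, gives the constant $\rho_i$.

(a) If $o_i(0,k;x)=0$, the initial states $x$ and $-x$ produce the same estimate $\hat x_i[k]$. For one of them the error is at least $|\Phi(k,0)x|$. So the supremum in (a) is at least $\Theta_i(0,k)$.

(b) Fix $i$ and a number $\Lambda>\max\big(1,\rho_i/(\rho\sqrt{1-\varepsilon})\big)$. By Lemma 1, it suffices to prove that almost surely

$$\limsup_{k\to\infty}\frac1k\log\sqrt{p_{i,k}}\le\log\Lambda. \tag{19}$$

Choose $\theta>\rho_i$ with $\lambda=\theta/(\rho\sqrt{1-\varepsilon})<\Lambda$, and let $\eta\in(0,1)$.

**Step 1: Lemma 3 applies to most windows.** Choose $T$ with $\Pr\big(\Theta_i(0,T)\le\theta^T\big)>1-\eta$. By Remark 1, there are constants $a,b$ such that, with probability greater than $1-\eta$, inequality (4) holds at $s=0$ and $a_t\le a$ for all $t<T$. By Birkhoff's theorem, the starting times at which the corresponding property fails almost surely have density less than $\eta$.

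The bound (18) holds conditionally on the model and does not use boundedness. It gives $\mathbb E\prod_{t<k}\zeta_t^{1/4}\le\gamma^k$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\sum_{t<k}\log\zeta_t\le4k\log(2\gamma)$ for all large $k$. Together with Lemma 2 and Birkhoff's theorem, this yields

$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\log(2\zeta_t\kappa_t)\le c_1:=\mathbb EL_0+\log2+4\log(2\gamma)<\infty.$$

The summands are positive. So the starting times of windows that contain a step which is not $K$-quiet have upper density at most $Tc_1/\log K$. Choose $K$ to make this at most $\eta$. The set $\mathcal B$ of starting times at which the hypotheses of Lemma 3 fail then has upper density at most $2\eta$.

**Step 2: Covering the time axis.** Put

$$Z_k=\max\Big(\sqrt{p_{i,k}},\ \frac{R}{\Lambda^T-\lambda^T}\Big).$$

For $s\notin\mathcal B$, Lemma 3 and $\Lambda>1$ give $Z_{s+T}\le\Lambda^TZ_s$. For every $s$, (10) gives $Z_{s+1}\le\sqrt{a_s}\,Z_s$.

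As in the covering argument of [23], start at time $0$, and advance by one step from times in $\mathcal B$ and by $T$ steps from all other times. A final incomplete window contributes a factor of at most $a^{T/2}$. Therefore

$$\log Z_k\le\log Z_0+k\log\Lambda+\frac T2\log a+\frac12\sum_{t\in\mathcal B,\ t<k}\log a_t.$$

For an integer $M\ge1$, split the last sum according to whether $a_t\le M$. Almost surely,

$$\limsup_{k\to\infty}\frac1k\log\sqrt{p_{i,k}}\le\log\Lambda+\eta\log M+\frac12\mathbb E\big[\mathbf 1_{\{a_0>M\}}\log a_0\big].$$

The left side depends on neither $\eta$ nor $M$. Let $\eta\to0$ along a sequence, and then let $M\to\infty$. Since $\log a_0$ is integrable, (19) follows. ∎
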